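# A Union Bound Suffices in the Search for Less Discriminatory Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm that retrains a model to reduce its disparate impact must eventually stop, and it may have to justify that decision. Hays, Laufer, Barocas and Raghavan (2025) give a stopping rule which certifies, with high probability, that one more model is not worth its cost. Their proof constructs a continuum of test martingales, mixes them, and applies Ville's inequality.

We prove the same guarantee, for the same algorithm and with the same constants, by a union bound and a telescoping sum. No martingale, mixture or maximal inequality is used. We also correct a reversed inequality in the printed hypothesis of the theorem, and show that for monotone bounds on the expected improvement the search may stop sooner.

## 1 Introduction

Two runs of the same training procedure can produce equally accurate models that treat protected groups differently. Retraining is therefore one way to look for a less discriminatory algorithm (LDA). Since the next run might always be better, a firm needs a standard for when it has looked long enough.

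Hays et al. (2025) propose such a standard: the search may end once the expected gain from one more model is at most a cost threshold $\gamma$. Their main result (Theorem 3.5) says that a particular adaptive rule meets this standard with probability at least $1-\delta$, although the distribution of models is unknown. The difficulty is to bound the probability of beating the best model so far at all times simultaneously. Adding up the failure probabilities at each time does not work, because they are of order $\delta/t$ and their sum diverges.

In this paper, we show that a union bound does work when it is applied to the *first* failure.

**Our contributions.** Our main contribution is an elementary proof of Theorem 3.5. A first failure at time $t\ge2$ requires an earlier sample to lie between two consecutive thresholds of the algorithm. Its probability is at most $\delta$ times the gap between those thresholds, and the gaps add up to at most one. This gives total failure probability at most $\delta+e^{-1/\delta}$, where the second term comes from time $1$. Applying the same union bound to the runs that survive two steps removes that term.

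The proof covers every distribution, every $\gamma$ and $\delta$, and every admissible input to the algorithm. Two further observations are separate from it. The hypothesis of the theorem is printed in the source with its inequality reversed, and we give an example showing that it must be read in the direction its authors describe in words (Section 3.3). We also give a rule that stops at least as early whenever the bound supplied to the algorithm is monotone (Proposition 3.6).

**Related work.** The model, the algorithm and statements 3.1–3.5 are due to Hays et al. (2025), whose numbering we keep. Theirs is the only earlier proof we know. It rests on the inequality of Ville (1939) and the method of mixtures (Robbins, 1970). We retain two routine steps from it: the reduction to uniform variables, and the factorization of the gain that leads from Lemma 3.2 to the theorem. What is new is the probabilistic argument between them.

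Counting the times at which a running extreme crosses a boundary, instead of all the times it spends beyond it, goes back to Barndorff-Nielsen (1961). Robbins and Siegmund (1972) and Klass (1985) give series tests for whether infinitely many crossings occur. Here we need the probability of even one crossing, with a prescribed constant. Our observation is that the bound telescopes for this particular boundary. The fixed-sample bound in Section 3.4 is the classical one-sided tolerance limit (Wilks, 1941; Tempo et al., 1997).

**Organization of the paper.** Section 2 fixes notation. Section 3 states the algorithm and its guarantees, and Section 4 compares the two proofs. Appendices A.1 and A.2 contain the whole proof of the main theorem.

## 2 Setting and model

**Model distribution.** A randomized training procedure is run repeatedly on a fixed dataset, on which all probabilities are conditioned. The $t$-th model has an unobserved true loss $Q_t$ and an observed empirical loss $\hat Q_t$. The pairs $(Q_t,\hat Q_t)$ are iid in $[0,1]^2$, and $\hat P_0$ denotes the law of $\hat Q_t$.

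After $t$ runs, the firm selects an index $i_t\le t$ of smallest empirical loss, with ties broken by any fixed rule that uses only the observations. Write
$$U_t\triangleq Q_{i_t},\qquad \hat U_t\triangleq \hat Q_{i_t}=\min_{i\le t}\hat Q_i .$$

**Certifying a sufficient search.** Let $\gamma>0$ be the cost of one run, measured in units of loss. A search that stops at time $\tau$ is sufficient if
$$\mathbb E[U_\tau-U_{\tau+1}\mid \hat U_\tau]\le\gamma .$$
The aim is to ensure this with probability at least $1-\delta$.

## 3 Adaptive Stopping by a Union Bound

We begin with exact observations from a known distribution (Section 3.1). We then let the distribution be unknown (Section 3.2) and the observations be noisy (Section 3.3). Section 3.4 treats monotone bounds. Proofs are in Appendix A.

### 3.1 The full-information regime

Let $X,X_1,X_2,\dots$ be iid with a law $\mathcal P$ on $[0,1]$, and let $Y_t\triangleq\min_{i\le t}X_i$. When the best loss so far is $u$, the expected gain from one more sample is
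$$g(u)\triangleq\mathbb E[(u-X)_+].$$
This function is continuous and non-decreasing. A firm that knew $\mathcal P$ could stop as soon as $g(Y_t)\le\gamma$.

### 3.2 The infinite-data regime

When $\mathcal P$ is unknown, the firm needs an upper bound on $g(Y_t)$. The gain is the product of the improvement probability $p(u)\triangleq\mathbb P(X<u)$ and the conditional expected improvement (CEI) $\mu(u)\triangleq\mathbb E[u-X\mid X<u]$. We set $\mu(u)=0$ when $p(u)=0$.

**Bounding $\mu$.** A bound on the CEI is an input to the algorithm.

**Definition 3.1** (CEI bound). A measurable function $\bar\mu:[0,1]\to[0,1]$ is a *CEI bound* for $\mathcal P$ if $\mu\le\bar\mu$ on $[0,1]$.

Any such function satisfies $g\le\bar\mu\,p$. The choice $\bar\mu(u)=u$ is always available.

**Bounding $p$.** The algorithm uses the sequence $\bar p_t(\delta)\triangleq1-q_t$, where
$$q_1\triangleq e^{-1/\delta},\qquad q_t\triangleq\left(\frac{\delta}{t-1+\delta}\right)^{1/(t-1)}\quad(t\ge2).\tag{1}$$
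The sequence $q_t$ increases strictly to $1$. Indeed, $-\log q_t$ is the slope of the chord of the strictly concave function $x\mapsto\log(1+x/\delta)$ over $[0,t-1]$, or of its tangent at $0$ when $t=1$. These slopes decrease to $0$.

**Lemma 3.2.** *For every $\mathcal P$ and every $\delta\in(0,1)$,*
$$\mathbb P\big(\exists t\in\mathbb N:\ p(Y_t)>\bar p_t(\delta)\big)\le\delta .$$

**Combining bounds.** The algorithm stops when the product of the two bounds falls below the cost.

> **Algorithm 1** (Hays et al., 2025).
>
> **Input:** sample access to $\mathcal P$, parameters $\gamma,\delta>0$, and a CEI bound $\bar\mu$ for $\mathcal P$.
>
> Draw $X_1,X_2,\dots$ until the first time $\tau$ at which $\bar\mu(Y_\tau)\,\bar p_\tau(\delta)<\gamma$. Return $Y_\tau$.

**Proposition 3.3.** *The stopping time of Algorithm 1 is bounded by a constant depending only on $\gamma$ and $\delta$, and $\mathbb P(g(Y_\tau)<\gamma)\ge1-\delta$.*

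### 3.3 The finite-data regime

The firm now runs the algorithm on empirical losses, but wants a guarantee about true losses. The two are linked by assuming that the selection effect $U_t-\hat U_t$ does not decrease in expectation as the search continues.

**Assumption 3.4** (Non-decreasing selection effect). For every $t$, almost surely,
$$\mathbb E[U_t-\hat U_t\mid\hat U_t]\le\mathbb E[U_{t+1}-\hat U_{t+1}\mid\hat U_t].$$

**Theorem 3.5.** *Suppose Assumption 3.4 holds. Let $\gamma,\delta>0$, and let $\bar\mu$ be any CEI bound for $\hat P_0$. Then Algorithm 1, run on $X_t=\hat Q_t$, stops at a finite time $\tau$, and*
$$\mathbb P\big(\mathbb E[U_\tau-U_{\tau+1}\mid\hat U_\tau]\le\gamma\big)\ge1-\delta .$$

**The direction of the assumption.** The display in Hays et al. (2025) has $\ge$ in place of $\le$. The name of their assumption, its description in words, and the final step of their proof all call for $\le$.

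With $\ge$, the theorem is false. Let $(Q_t,\hat Q_t)$ equal $(0,0)$ or $(1,\frac14)$, each with probability $\frac12$. Then $U_t-\hat U_t=3\hat U_t$ never increases, so the printed inequality holds. With $\bar\mu(u)=u$ and $\gamma=\frac14$, the algorithm always stops at $\tau=1$. On the event $\hat U_1=\frac14$, which has probability $\frac12$, the true expected gain is $\frac12>\gamma$. The conclusion therefore fails for every $\delta<\frac12$.

### 3.4 Earlier stopping under monotone CEI bounds

All four CEI bounds in Table 1 of Hays et al. (2025) are non-decreasing. For such bounds, every incorrect stop is contained in one event about a fixed number of samples. No correction for repeated inspection is then needed.

**Proposition 3.6.** *Let $\delta\in(0,1)$ and let $\bar\mu$ be a non-decreasing CEI bound. Let $\tau'$ be the stopping time of Algorithm 1 with $\bar p_t(\delta)$ replaced by $r_t\triangleq1-\delta^{1/t}$. Then $\tau'\le\tau$, and Proposition 3.3 and Theorem 3.5 hold with $\tau'$ in place of $\tau$.*

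For example, when $\delta=0.05$ we have $r_{60}\approx0.049$, whereas $\bar p_{60}(\delta)\approx0.113$.

## 4 Discussion

The original proof of Lemma 3.2 finds a test martingale for each quantile and shows that their integral is again a martingale. It then invokes Ville's inequality and solves an integral equation for the boundary. That route explains where formula (1) comes from, and it treats time $1$ like any other time. The proof below spends a few lines on the first two times. In exchange, it needs only the probabilities of boxes under independent uniform variables, and it shows that the error is controlled because the gaps between thresholds are disjoint.

For monotone CEI bounds, Proposition 3.6 dispenses with Lemma 3.2 altogether. This is not possible for general bounds, since Theorem 3.5 in turn implies the lemma (Appendix A.3).

## A Deferred proofs

### A.1 Deferred proofs for Section 3.2

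**Lemma 3.2** (restated). *For $\delta\in(0,1)$, we have $\mathbb P(\exists t:\ p(Y_t)>1-q_t)\le\delta$.*

*Proof.* Let $F$ be the distribution function of $\mathcal P$. Realize the samples as $X_i=\inf\{x:F(x)\ge1-Z_i\}$, with $Z_1,Z_2,\dots$ iid uniform on $(0,1)$. For $i\le t$ we then have $p(Y_t)\le p(X_i)=F(X_i-)\le1-Z_i$. Hence it suffices to show that $\mathbb P(T<\infty)\le\delta$, where
$$T\triangleq\inf\{t:\ Z_1,\dots,Z_t<q_t\}.$$

*Step 1: the union bound.* If $T=t\ge2$, then some $Z_j$ with $j<t$ is at least $q_{t-1}$. So one of the $t-1$ events
$$E_{t,j}\triangleq\{q_{t-1}\le Z_j<q_t,\ \text{ and } Z_i<q_t\text{ for all other }i\le t\},\qquad j<t,$$
occurs. By (1), each has probability
$$\mathbb P(E_{t,j})=(q_t-q_{t-1})\,q_t^{\,t-1}=\frac{\delta\,(q_t-q_{t-1})}{t-1+\delta}.\tag{2}$$
Thus $\mathbb P(T=t)\le\delta(q_t-q_{t-1})$, and these bounds sum to at most $\delta$. It remains to make room for $\mathbb P(T=1)=e^{-1/\delta}$.

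*Step 2: the exact constant.* We apply the same union bound within the event
$$S\triangleq\{T>2\}=\{Z_1\ge q_1,\ \max(Z_1,Z_2)\ge q_2\}.$$
Splitting on whether $Z_1\ge q_2$, and using $1-q_2=1/(1+\delta)$, gives
$$s\triangleq\mathbb P(S)=(1-q_2)+(q_2-q_1)(1-q_2)=\frac{1+q_2-q_1}{1+\delta}.\tag{3}$$
In particular, $2-q_1=(1-q_2)+(1+q_2-q_1)\le(2+\delta)s$.

Let $t\ge3$. Given $E_{t,j}$, the variables $Z_i$ with $i\le t$ and $i\ne j$ are independent uniforms scaled down by the factor $q_t$. Scaling down can only make $S$ or $\{Z_1\ge q_1\}$ less likely. So $\mathbb P(S\mid E_{t,j})$ is at most $1$ for $j=1$, at most $1-q_1$ for $j=2$, and at most $s$ for $j\ge3$. Therefore
$$\sum_{j<t}\mathbb P(S\mid E_{t,j})\le2-q_1+(t-3)s\le(t-1+\delta)s .$$
By (2), $\mathbb P(T=t)\le\sum_{j<t}\mathbb P(S\cap E_{t,j})\le s\,\delta\,(q_t-q_{t-1})$. Summing over $t\ge3$,
$$\mathbb P(T=\infty)\ge s-s\,\delta\,(1-q_2)=\frac{s}{1+\delta}.$$

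Finally, $q_1\le\frac32\delta^3$ because $\max_{x>0}x^3e^{-x}=27/e^3<\frac32$. Also $q_2=\delta-\delta^2+\frac{\delta^3}{1+\delta}\ge\delta-\delta^2+\frac12\delta^3$. By (3),
$$\mathbb P(T=\infty)\ge\frac{1+q_2-q_1}{(1+\delta)^2}\ge\frac{1+\delta-\delta^2-\delta^3}{(1+\delta)^2}=1-\delta.\qquad\blacksquare$$

**Proposition 3.3** (restated). *The time $\tau$ is bounded in terms of $\gamma$ and $\delta$, and $\mathbb P(g(Y_\tau)<\gamma)\ge1-\delta$.*

*Proof.* Since $\bar\mu\le1$ and $\bar p_t(\delta)\to0$, the algorithm stops no later than the first $t$ with $\bar p_t(\delta)<\gamma$. The probability bound is vacuous for $\delta\ge1$. For $\delta<1$, outside the event of Lemma 3.2,
$$g(Y_\tau)\le\bar\mu(Y_\tau)\,p(Y_\tau)\le\bar\mu(Y_\tau)\,\bar p_\tau(\delta)<\gamma.\qquad\blacksquare$$

### A.2 Deferred proof for Section 3.3

**Theorem 3.5** (restated). *Under Assumption 3.4, Algorithm 1 run on $X_t=\hat Q_t$ stops at a finite time $\tau$, and $\mathbb E[U_\tau-U_{\tau+1}\mid\hat U_\tau]\le\gamma$ with probability at least $1-\delta$.*

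*Proof.* Here $Y_t=\hat U_t$. Rearranging Assumption 3.4 shows that, almost surely, for all $t$,
$$\mathbb E[U_t-U_{t+1}\mid\hat U_t]\le\mathbb E[\hat U_t-\hat U_{t+1}\mid\hat U_t]=g(\hat U_t).\tag{4}$$
The theorem follows on taking $t=\tau$ and applying Proposition 3.3.

To justify substituting a random time, let $m(x)\triangleq\mathbb E[Q_1\mid\hat Q_1=x]$, and let $\sigma$ be either a fixed time or $\tau$. The pairs are independent and the selected indices depend only on the empirical losses. So, given all the empirical losses, $U_\sigma-U_{\sigma+1}$ has mean $m(\hat U_\sigma)-m(\min(\hat U_\sigma,\hat Q_{\sigma+1}))$. Since $\hat Q_{\sigma+1}$ has law $\hat P_0$ and is independent of $\hat U_\sigma$,
$$\mathbb E[U_\sigma-U_{\sigma+1}\mid\hat U_\sigma]=G(\hat U_\sigma),\qquad G(u)\triangleq m(u)-\mathbb E\big[m(\min(u,\hat Q_1))\big].$$
Thus (4) says that $G(\hat U_t)\le g(\hat U_t)$ for all $t$, and $\mathbb E[U_\tau-U_{\tau+1}\mid\hat U_\tau]=G(\hat U_\tau)\le g(\hat U_\tau)$. $\blacksquare$

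### A.3 Deferred proofs for Sections 3.4 and 4

The proof of Theorem 3.5 does not use this subsection.

**Proposition 3.6** (restated). *For non-decreasing $\bar\mu$, the rule using $r_t=1-\delta^{1/t}$ stops at a time $\tau'\le\tau$ and has the same guarantees.*

*Proof.* By (1), $q_t^{\,t}\le\delta$ for all $t$. Hence $r_t\le\bar p_t(\delta)$ and $\tau'\le\tau$.

We next show that $\mathbb P(g(Y_{\tau'})\ge\gamma)\le\delta$. This is clear if $g(1)<\gamma$. Otherwise let $u^*$ be the least $u$ with $g(u)\ge\gamma$. Then $p(u^*)>0$, so there is a least $n$ with $r_n<p(u^*)$. If $g(Y_{\tau'})\ge\gamma$, then $Y_{\tau'}\ge u^*$, and
$$\bar\mu(u^*)\,r_{\tau'}\le\bar\mu(Y_{\tau'})\,r_{\tau'}<\gamma\le\bar\mu(u^*)\,p(u^*).$$
It follows that $\tau'\ge n$, and so $X_1,\dots,X_n\ge u^*$. This event has probability $(1-p(u^*))^n<(1-r_n)^n=\delta$.

The argument of Appendix A.2 applies to $\tau'$ without change. $\blacksquare$

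**Theorem 3.5 implies Lemma 3.2.** Fix $\varepsilon\in(0,\frac12)$ and let $W_1,W_2,\dots$ be iid uniform on $(0,1)$. Independently for each $t$, let $Q_t=\hat Q_t$ be $0$ with probability $\varepsilon$ and $\frac12+\varepsilon^2W_t$ otherwise. Take $\gamma=\varepsilon/2$ and $\bar\mu=\mu$. For $u=\frac12+\varepsilon^2v$ with $v\in(0,1)$, we have $p(u)\ge v$ and $\gamma<g(u)\le(1+2\varepsilon)\gamma$. Hence $\mu(u)\le(1+2\varepsilon)\gamma/v$.

Suppose the first $n$ samples are nonzero and $\min_{i\le t}W_i>(1+2\varepsilon)\bar p_t(\delta)$ for some $t\le n$. Then the algorithm stops by time $n$ with expected gain above $\gamma$. The theorem therefore gives
$$(1-\varepsilon)^n\,\mathbb P\Big(\exists t\le n:\ \min_{i\le t}W_i>(1+2\varepsilon)\,\bar p_t(\delta)\Big)\le\delta .$$
Letting $\varepsilon\to0$ and then $n\to\infty$ yields the lemma for uniform samples. The reduction at the start of Appendix A.1 extends it to every $\mathcal P$. $\blacksquare$
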